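# Sharp limits on the vaccine saved by feedback in an age-dependent SIR model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age-dependent SIR model of Sonveaux and Winkin has a finite maximal age $L$ and age-independent infectivity. In this model a disease can be eradicated by state feedback, but also by a fixed schedule. We bound the factor $G$ by which feedback reduces the long-run number of doses, over all per capita vaccination rates in $[0,M]$ that drive the infected population to zero. First, if the transmission coefficient is bounded below near birth, the least dose rate is asymptotic to $BL\lambda_0/\log M$ as $M\to\infty$, where $B$ is the birth rate and $\lambda_0>0$ the uncontrolled growth rate. Relay laws attain it, and $G$ grows like $\log M$. Second, $G\le 2+M\tau$ for an explicit time $\tau$; the constant $2$ and the linear order are optimal. Third, for positive Lipschitz transmission and recovery coefficients, sharp bounds are found in the limit of short infections. They are $2-\gamma_{\min}/\gamma_{\max}$ when $M$ is negligible against the recovery rate $\gamma$, and $\gamma_{\max}/\gamma_{\min}$ when $\log M$ is.

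## 1 Introduction

Vaccine is a limited resource, and newborns keep renewing the susceptible population. A law that eradicates a disease should therefore also be judged by the doses it uses. Sonveaux and Winkin [1] design a linearizing state feedback for an age-dependent SIR model, give gains for which it is nonnegative, and ask how the gains could be chosen optimally. Their model can also be stabilized by a stationary schedule, which depends on age alone and needs no measurement. This paper asks how much vaccine can be saved, relative to such a schedule, by any bounded nonnegative feedback, linearizing or not.

Optimal stationary schedules were studied by Hadeler and Müller [2], [3], and pulse vaccination across age cohorts was proposed in [4]. Without age structure or seasonality, periodic strategies of equal cost have the same stability threshold (see [5], [6]), so timing saves nothing. Recent work on time-dependent vaccination by age, such as [7] and [8], concerns a single outbreak.

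The closest general tool is due to Clairambault, Gaubert and Perthame [9]. They show that a periodic positive system grows at least as fast as the system with geometrically averaged birth coefficients. Doses, however, are arithmetic averages, for which no such comparison holds in general [10]. Adapted to the present model, the argument of [9] bounds the saving by a factor $1+ML$ (Remark 1). We know of no sharp bound in the literature.

Let $G(M)$ be the ratio of the best stationary dose rate to the best dose rate of any eradicating input, both with values in $[0,M]$. Suppose that the basic reproduction number exceeds $1$ and that the constant rate $M$ brings it below $1$. The following results are proved.

- For a fixed model with transmission coefficient bounded below near birth, the best dose rate is asymptotic to $BL\lambda_0/\log M$. Hence $G$ is unbounded, but grows only logarithmically (Theorem 1).
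- For every model, $G(M)\le2+M\tau$. For the numerical example of [1], $\tau$ is at most $L/100$ (Theorem 2).
- Let positive Lipschitz transmission and recovery coefficients be divided by $\varepsilon\to0$, and put $\kappa=\gamma_{\max}/\gamma_{\min}$. Then $\limsup G\le2-1/\kappa$ if $\varepsilon M\to0$, and $\limsup G\le\kappa$ if $\varepsilon\log M\to0$. Both constants are optimal for each $\kappa$ (Theorems 3 and 4).

Section 2 sets up the problem and Section 3 collects estimates on trajectories. Sections 4, 5 and 6 prove the three results in turn. Section 6 ends with an application to the law of [1].

## 2 Model formulation

### 2.1 SIR model with bounded input

The death rate $\mu\ge0$ is locally bounded on $[0,L)$. The transmission coefficient $\beta$ and the recovery rate $\gamma$ belong to $L^\infty(0,L)$, with $\beta>0$ a.e. and $\gamma\ge0$. The population has its stationary age density, which is reached by time $L$ in any case. Put
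$$P(a)=Be^{-\int_0^a\mu},\quad N=\int_0^LP,\quad b=\beta P,\quad \delta=\mu+\gamma,\quad \pi(r,a)=e^{-\int_r^a\delta}.$$
Integrals without limits are over ages in $[0,L]$.

Let $s$ be the susceptible fraction, $I$ the infected density and $J(t)=\int I(t,a)\,da$. The model of [1] is
$$(\partial_t+\partial_a)s=-(\Theta+\beta J)s,\qquad(\partial_t+\partial_a)I=-\delta I+bsJ,\tag{1}$$
with $s(t,0)=1$ and $I(t,0)=0$. The initial data satisfy $s_0\ge0$, $0\le I_0\le P(1-s_0)$ and $J(0)>0$.

The input $\Theta(t,a)$ is any Borel function with values in $[0,M]$, and $M$ is called the *capacity*. Every feedback with this range produces such an input along each trajectory, whatever information it uses.

Solutions are understood along characteristics (see [11]). They satisfy $0\le I\le P$ and, for $t\ge a$,
$$I(t,a)=\int_0^a\pi(r,a)\,b(r)\,s(t-a+r,r)\,J(t-a+r)\,dr.\tag{2}$$
The function $J$ is locally absolutely continuous, and $\dot J\le\|b\|_1J$. By (2) it has no first zero, so it stays positive.

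A trajectory is *eradicating* if $J(t)\to0$. Its *dose rate* is
$$q=\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int\Theta Ps\,da\,dt.$$
Let $Q_{\rm fb}(M)$ be the infimum of $q$ over all eradicating trajectories.

### 2.2 Stationary schedules

A schedule $\Theta=\theta(a)$ is described by its *profile* $x(a)=\exp(-\int_0^a\theta)$. The set $\mathcal X_M$ of profiles is given by
$$x(0)=1,\qquad e^{-M(a-r)}x(r)\le x(a)\le x(r)\quad(r\le a).\tag{3}$$
It is convex and compact in $C[0,L]$. In the absence of disease, the dose rate is
$$Q(x)=\int\theta Px=P(L)(1-x(L))+\int\mu P(1-x).\tag{4}$$
Thus $Q$ is affine and continuous, and
$$P(a)(1-x(a))\le Q(x)\le B.\tag{5}$$

For real $\lambda$, define
$$v_\lambda(a)=\int_a^Le^{-\lambda(r-a)}\pi(a,r)\,dr,\qquad R(x,\lambda)=\int bv_\lambda x.$$
Write $v=v_0$. The reproduction number of the schedule is $R(x)=R(x,0)$. Its growth rate $\lambda(x)$ is the unique real root of $R(x,\lambda)=1$. Throughout, it is assumed that
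$$R(e^{-Ma})<1<R(1),$$
and we put $\lambda_0=\lambda(1)>0$.

By (7) and Lemma 1 below, a schedule eradicates the disease if $R(x)<1$ and fails to do so if $R(x)>1$. A profile with $R(x)=1$ can be mixed with an arbitrarily small multiple of $e^{-Ma}$. The infimal dose rate of eradicating schedules is therefore
$$Q_{\rm st}(M)=\min\{Q(x):x\in\mathcal X_M,\ R(x)\le1\}.$$
By (5), $R(1)-R(x)\le Q(x)\int\beta v$. Hence, for every $M$,
$$Q_{\rm st}(M)\ge\frac{R(1)-1}{\int\beta v}.\tag{6}$$
The quantity of interest is $G(M)=Q_{\rm st}(M)/Q_{\rm fb}(M)\ge1$.

## 3 Dynamical analysis

### 3.1 Estimates on the infected population

Put $V_\lambda(t)=\int v_\lambda I$. Since $v_\lambda'=(\delta+\lambda)v_\lambda-1$ and $v_\lambda(L)=0$,
$$\dot V_\lambda=\lambda V_\lambda+J\,\big(R(s(t,\cdot),\lambda)-1\big).\tag{7}$$

With a bounded input, each newborn remains susceptible for a short while. The next lemma measures the resulting infections.

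**Lemma 1.** *For $0<h\le L/2$ and $t\ge L$, let*
$$E_h(t)=\int_0^h\!\!\int_0^a\beta(r)\,s(t-a+r,r)\,dr\,da.$$
*Then $E_h$ is continuous, and*
$$\int_0^hI(t,a)\,da\ge P(h)\,e^{-(\|\gamma\|_\infty+\|b\|_1)h}\,E_h(t)J(t),\tag{8}$$
$$E_h(t)\ge\frac h2\,e^{-N\|\beta\|_\infty h}\int_0^{h/2}\beta(r)e^{-Mr}\,dr.\tag{9}$$
*In particular, for $t\ge L$, the ratio $V_\lambda/J$ lies between positive constants that depend only on the model, $M$ and $\lambda$.*

*Proof.* Continuity follows on taking the birth time $t-a$ as integration variable. To obtain (8), insert in (2) the relations
$$\pi(r,a)b(r)=\beta(r)P(a)e^{-\int_r^a\gamma},\qquad J(t-a+r)\ge e^{-\|b\|_1h}J(t).$$
Inequality (9) follows from $s(t-a+r,r)\ge e^{-(M+N\|\beta\|_\infty)r}$. Finally, $v_\lambda$ is bounded, and is bounded below by a positive constant on $[0,L/2]$. $\square$

### 3.2 Averaged vaccination profile

**Lemma 2.** *Consider an eradicating trajectory with dose rate $q$. There are times $T_j\to\infty$ and a random element $X$ of $\mathcal X_M$, with mean $\bar x$, such that $Q(\bar x)=q$ and*
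$$\langle\varphi(s(\cdot,a))\rangle=\mathbb E\,\varphi(X(a))$$
*for every age $a$ and every continuous $\varphi$ on $(0,1]$. Here $\langle f\rangle=\lim_jT_j^{-1}\int_L^{T_j}f(t)\,dt$.*

*Proof.* The cohort born at time $t$ has the profile
$$X_t(a)=\exp\Big(-\int_0^a\Theta(t+r,r)\,dr\Big).$$
Since $J\to0$, the ratio $s(t+a,a)/X_t(a)$ tends to $1$ uniformly in $a$. This cohort therefore receives $Q(X_t)+o(1)$ doses per unit of birth time. Counting doses by birth time changes the total over $[0,T]$ by at most $MNL$.

Choose $T_j$ realizing the lower limit $q$. Since $\mathcal X_M$ is compact, we may assume that the law of $X_t$, with $t$ uniform on $[0,T_j]$, converges weakly. Take the limit as the law of $X$. $\square$

These averages are invariant under time shifts and can be integrated in $a$ by dominated convergence. When averages of finitely many other bounded functions are needed, a further subsequence is taken. This does not change $X$.

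For $K\ge1$, define the *amplified profile*
$$x_K(a)=\max_{0\le r\le a}e^{-M(a-r)}\big[1-K(1-\bar x(r))\big].\tag{10}$$
The bracket is nonincreasing in $r$ and equals $1$ at $r=0$. Hence $x_K$ is positive and nonincreasing, while $e^{Ma}x_K(a)$ is nondecreasing. The choice $r=a$ gives $1-x_K\le K(1-\bar x)$. By (3) and (4),
$$x_K\in\mathcal X_M,\qquad Q(x_K)\le Kq.\tag{11}$$
To prove $G(M)\le K$, it thus suffices to show that $R(x_K)\le1$ for every eradicating trajectory.

## 4 Optimal dose rate at large capacity

### 4.1 Feedback design

In [1, Remark 1], vaccination stops for good once $J$ falls below a threshold. The following law repeats this switch with decreasing thresholds, and measures only $J$. It relies on the standard fact that slow switching averages the growth rates of positive systems (see [12]).

Fix a schedule $\theta$ whose profile $x$ has $\lambda_1=\lambda(x)<0$. Fix also $0<\alpha<-\lambda_1$ and $\Delta>0$, and put $z(t)=\log J(t)+\alpha t$. The *relay law* alternates between campaigns, where $\Theta=\theta$, and pauses, where $\Theta=0$. It starts with a campaign. A campaign ends as soon as $t\ge L$ and $z\le-\Delta$. A pause ends when $z$ reaches $0$.

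**Lemma 3.** *For large $\Delta$ and every initial state, the relay law gives $J(t)=O(e^{-\alpha t})$, with dose rate at most*
$$Q(x)\frac{\lambda_0+\alpha}{\lambda_0-\lambda_1}+O(1/\Delta).$$
*Consequently,*
$$Q_{\rm fb}(M)\le Q(x)\,\frac{\lambda_0}{\lambda_0-\lambda(x)}.\tag{12}$$

*Proof.* Since $s\le1$, (7) and Lemma 1 give
$$z(t)-z(t_0)\le C+(\lambda_0+\alpha)(t-t_0)\qquad(L\le t_0\le t),$$
with $C$ independent of $\Delta$. If $[t_0,t]$ lies within a campaign, then $s\le x$ between times $t_0+L$ and $t$. In that case, after enlarging $C$,
$$z(t)-z(t_0)\le C+(\lambda_1+\alpha)(t-t_0).$$

It follows that the first campaign ends and that $z\le C$ afterwards. Each later campaign lasts at most $(\Delta+C)/(-\lambda_1-\alpha)$. Each pause lasts at least $(\Delta-C)/(\lambda_0+\alpha)$, so the switching times do not accumulate.

A campaign of length $d$ uses at most $Q(x)d+MNL$ doses, which gives the stated dose rate. Letting $\Delta\to\infty$ and then $\alpha\to0$ gives (12). $\square$

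### 4.2 Lower bound for all inputs

Put
$$\Phi(M)=-\log\Big(BL\int\beta(a)e^{-Ma}\,da\Big).$$
Then $\Phi(M)\to\infty$. If $\beta$ is bounded below by a positive constant near $0$, then $\Phi(M)=\log M+O(1)$.

**Theorem 1. Optimal dose rate.** *For a fixed model, $Q_{\rm fb}(M)>0$ and*
$$Q_{\rm fb}(M)\sim\frac{BL\lambda_0}{\Phi(M)}\qquad(M\to\infty).$$
*Relay laws with $\theta=M$ attain this asymptotic value from every initial state. The saving $G(M)$ is of exact order $\Phi(M)$.*

*Proof.* Since $Q_{\rm fb}$ is nonincreasing, we may take $M$ so large that $\Phi=\Phi(M)>0$.

For $\lambda\le0$ we have $v_\lambda\le Le^{-\lambda L}$. Hence $-\lambda(e^{-Ma})\ge\Phi/L$, and (12) yields
$$Q_{\rm fb}(M)\le\frac{BL\lambda_0}{L\lambda_0+\Phi}.$$

For the lower bound, consider an eradicating trajectory with dose rate $q$. Fix $0<h<L/4$ and $0<\zeta<1$, and put $\ell=L-2h$ and $V=V_{\lambda_0}$. Below, $c$ and $C$ are positive constants depending only on the model, $h$ and $\zeta$. They do not depend on $M$.

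*Step 1: times of nearly complete coverage.* Let $E^*=\int_0^h(h-r)\beta(r)\,dr$, so that $E_h\le E^*$. Consider the open set
$$Z=\{t>L:E_h(t)<\zeta E^*\}.$$
By Lemma 2 and (5), $\langle E^*-E_h\rangle\le E^*q/P(h)$. Therefore
$$f:=\langle\mathbf 1_Z\rangle\le\frac{q}{(1-\zeta)P(h)}.\tag{13}$$

*Step 2: survival of infected newborns.* Let $L\le t\le t'\le t+\ell$. Individuals aged at most $h$ at time $t$ are aged at most $L-h$ at time $t'$. Both $\pi$ and $v_{\lambda_0}$ are bounded below on these ages, so (8) gives
$$V(t')\ge cE_h(t)J(t).$$
Moreover,
$$\int_{h/2}^L\beta e^{-Mr}\,dr\le\|\beta\|_1e^{-Mh/2}\le C\int_0^{h/2}\beta e^{-Mr}\,dr,$$
so (9) gives $E_h\ge ce^{-\Phi}$. Since $J(t)\ge cV(t)$ and $J(t)\ge cJ(t')$, we obtain
$$\log V(t')-\log V(t)\ge-\Phi-C,\tag{14}$$
$$J(t')\le CV(t')\qquad\text{if }t>L\text{ and }t\notin Z.\tag{15}$$

*Step 3: balance over $(L,T)$.* From each component $(t_1,t_2)$ of $Z\cap(L,T)$ longer than $\ell$, keep the part $(t_1+\ell,t_2)$. Let $Z'$ be the union of these finitely many intervals. Each of them can be cut into at most $(t_2-t_1)/\ell$ pieces of length at most $\ell$. By (14),
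$$\int_{Z'}\frac{d}{dt}\log V\,dt\ge-\frac{\Phi+C}{\ell}\,|Z\cap(L,T)|.$$

If $t'\in(2L,T)\setminus Z'$, then $[t'-\ell,t']$ contains a time $t>L$ outside $Z$. At such $t'$, (7), (15) and $R(1,\lambda_0)=1$ give
$$\frac{d}{dt}\log V=\lambda_0-\frac JV\int bv_{\lambda_0}(1-s)\ge\lambda_0-C\int P(1-s).$$
The remaining times lie in $(L,2L)$, and their contribution is bounded independently of $T$.

Add these estimates, take $T=T_j$ and divide by $T_j$. The function $V$ is bounded above, and $\langle\int P(1-s)\rangle\le Lq$ by (5). Thus
$$0\ge\lambda_0(1-f)-Cq-\frac{\Phi+C}{\ell}f.$$
Together with (13), this gives
$$\lambda_0\le q\left(C+\frac{\Phi(M)}{(1-\zeta)P(h)(L-2h)}\right).$$
Hence $Q_{\rm fb}(M)>0$. Letting $M\to\infty$ and then $h,\zeta\to0$ proves the asymptotic formula. The assertion on $G$ follows from (5) and (6). $\square$

## 5 An explicit bound at every capacity

For a profile $x$, let $p_x(a)=\int_0^a\pi(r,a)b(r)x(r)\,dr$. Define
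$$\eta(a)=\Big(1-\frac{p_1(a)}{b(a)v(a)}\Big)_+,\qquad\tau=\operatorname*{ess\,sup}_{0<a<L}a\,\eta(a)\le L.$$
These quantities depend only on the uncontrolled model. Both $p_1/b$ and $v$ are close to $1/\gamma$ when aging during an infection is negligible, and $\eta$ is then small.

**Theorem 2. Bound on the saving.** *Every model and capacity as in Section 2 satisfy*
$$G(M)\le2+M\tau.$$

The proof averages a logarithm of the solution, as in [9], and then replaces most of the geometric mean by a square-root mean. The second step is modelled on the Donsker–Varadhan formula for reversible processes [13].

*Proof.* Consider an eradicating trajectory. Put $K=2+M\tau$, $x=x_K$, $p=p_x$ and $w=bvx$. By (11), it suffices to prove $R(x)\le1$.

The product $vp$ vanishes at $0$ and $L$, and $(vp)'=w-p$. Hence $\int p=\int w=R(x)$. Since $x$ is nonincreasing,
$$p\ge xp_1\ge(1-\eta)w.\tag{16}$$

For $t\ge L$, set
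$$y=\frac{I}{Jp},\qquad\sigma=\frac sx,\qquad\mathcal E(t)=\int vp\log\frac Ip.$$
By (2), $I/p$ is a weighted mean of past values of $sJ/x$. Its logarithm is therefore bounded on bounded time intervals. Equation (1) gives
$$(\partial_t+\partial_a)\Big(vp\log\frac Ip\Big)=(w-p)\log\frac Ip+w\Big(\frac\sigma y-1\Big).$$
Integrating in age, and using $\int(w-p)=0$ and $\int py=1$, we find
$$\dot{\mathcal E}=R(x)-1+\int\Big[(w-p)\log y+\frac{w\sigma}y+py-w-p\Big].$$
The integrand is equal to
$$(1-\eta)w\Big(\frac\sigma y+y-2\Big)+\eta w\Big(\log y+\frac\sigma y-1\Big)+\big(p-(1-\eta)w\big)(y-1-\log y).$$
The last term is nonnegative by (16). Minimizing each of the other two over $y>0$ yields
$$\dot{\mathcal E}\ge R(x)-1+\int w\,\phi_\eta(\sigma),\qquad\phi_\eta(\sigma)=2(1-\eta)(\sqrt\sigma-1)+\eta\log\sigma.$$
Since $\mathcal E\le\int vI\le LN$, Lemma 2 gives
$$R(x)-1+\int w(a)\,\mathbb E\,\phi_{\eta(a)}\Big(\frac{X(a)}{x(a)}\Big)\,da\le0.\tag{17}$$

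It remains to show that the expectation is nonnegative for a.e. $a$. Let $r$ attain the maximum in (10), and write $\bar x(r)=e^{-\omega}$ with $\omega\ge0$. Bernoulli's inequality gives $x(a)\le e^{-M(a-r)}e^{-K\omega}$. By (3),
$$X(a)/x(a)\ge e^{K\omega}X(r).$$

Now $e^{-Ma}\le X(r)\le1$, and $u\le(1+u)(1-e^{-u})$ for all $u\ge0$. It follows that
$$\mathbb E\sqrt{X(r)}\ge e^{-\omega},\qquad-\mathbb E\log X(r)\le(1+Ma)(1-\bar x(r))\le(1+Ma)\omega.$$
As $\phi_\eta$ is increasing, the expectation in (17) is at least
$$(1-\eta)(K-2)\omega+\eta(K-1-Ma)\omega=(M\tau-Ma\eta+\eta)\,\omega\ge0.$$
Thus $R(x)\le1$. $\square$

**Remark 1.** Replacing $\eta$ by $1$ in this proof gives the geometric-mean argument, which works with $K=1+ML$. The time $\tau$ can be much smaller than $L$. If $\gamma>0$ is constant and $\beta(a)/a$ is nonincreasing, then $v\le1/\gamma$ and
$$\frac{p_1(a)}{b(a)}\ge\int_0^a\Big(1-\frac ua\Big)e^{-\gamma u}\,du\ge\frac1\gamma\Big(1-\frac1{\gamma a}\Big).$$
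Hence $\tau\le1/\gamma$.

The numerical example of [1] has $L=1$, $\gamma=100$ and $\beta(a)=\beta_0(e^{-2a}\sin a+1/100)$. It meets these conditions, so $G(M)\le2+M/100$ in its supercritical case.

**Remark 2.** The term $M\tau$ cannot be replaced by a sublinear function of $M\tau$. Take $L=B=1$, $\mu=\gamma=0$ and $M\ge2$. Let $\beta=16$ on $[1/2,1]$ and $\beta=\zeta$ elsewhere, where $\zeta>0$ is small depending on $M$.

Then $R(1)\ge2$, so (6) gives $Q_{\rm st}\ge1/2$. Also $\lambda_0\le\|\beta\|_1\le9$, and $R(e^{-Ma},2-M)\le2/e+O(\zeta)<1$. By (12), $Q_{\rm fb}\le9/(M+7)$. Hence $G(M)\ge M/18\ge M\tau/18$.

## 6 Sharp constants for short infections

In this section, $\beta$ and $\gamma$ are positive Lipschitz functions on $[0,L]$. Let $\gamma_-$ and $\gamma_+$ be the extreme values of $\gamma$, and let $\kappa=\gamma_+/\gamma_-$. Model (1) is considered with the coefficients $\beta/\varepsilon$ and $\gamma/\varepsilon$, the demography being fixed. The symbol $b$ still denotes the unscaled function $\beta P$.

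For each $\Lambda>-\gamma_-$, dominated convergence gives
$$R_\varepsilon(x,\Lambda/\varepsilon)\longrightarrow F(x,\Lambda):=\int\frac{bx}{\gamma+\Lambda}\qquad(\varepsilon\to0),\tag{18}$$
uniformly over $0\le x\le1$. It is assumed that $F(e^{-M_0a},0)<1<F(1,0)$ for some $M_0$, and that the capacity $M=M_\varepsilon$ is at least $M_0$.

### 6.1 Limits on the saving

**Theorem 3. Saving for short infections.** *Under these assumptions, as $\varepsilon\to0$:*

*(i) if $\varepsilon M_\varepsilon\to0$, then $\limsup G_\varepsilon(M_\varepsilon)\le2-1/\kappa$;*

*(ii) if $\varepsilon\log M_\varepsilon\to0$, then $\limsup G_\varepsilon(M_\varepsilon)\le\kappa$.*

*In particular, $G_\varepsilon(M_\varepsilon)\to1$ if $\gamma$ is constant and $\varepsilon\log M_\varepsilon\to0$.*

*Proof.* Let $K$ be the claimed bound. For each $\varepsilon$, take an eradicating trajectory with $q\le Q_{\rm fb}+\varepsilon$. It suffices to prove
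$$\limsup_{\varepsilon\to0}F(x_K,0)\le1.\tag{19}$$
Indeed, fix $0<\xi<1$. By (18) and (19), the profile $(1-\xi)x_K+\xi e^{-M_0a}$ has reproduction number below $1$ for small $\varepsilon$. Thus $Q_{\rm st}\le KQ_{\rm fb}+K\varepsilon+\xi B$. The theorem follows, because $\xi$ is arbitrary and (6) keeps $Q_{\rm st}$ away from zero.

Below, constants do not depend on $\varepsilon$, $M$ or the trajectory.

*Step 1: a cutoff at old ages.* Fix $0<h<L/4$. Put $A=L-2h$ and $n=\log(M+1/\varepsilon)$. In both cases $n\to\infty$ and $\varepsilon n\to0$. Let $\chi_0$ equal $1$ on $[0,A]$, vanish on $[L-h,L]$ and be affine in between. Set
$$\chi=\chi_0^{\,n},\qquad Y=\int\chi I.$$
Apply Lemma 1 to the scaled model, with $\varepsilon$ in place of $h$. For $t\ge L$ it gives $J\le C(M+1/\varepsilon)\int_0^\varepsilon I\le Ce^nY$. By Hölder's inequality,
$$\int|\chi'|I\le\frac nh\,Y^{1-1/n}J^{1/n}\le CnY.$$

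Let $\psi$ be a fixed positive Lipschitz function and $U=\int\psi\chi I$. Since $J\ge Y$ and $\mu$ is bounded on the support of $\chi$,
$$\varepsilon\dot U\ge Y\int_0^A\psi bs-\int\psi\gamma\chi I-C\varepsilon nY.$$
Divide by $U$ and average. As $U$ is bounded above,
$$\Big\langle\frac YU\int_0^A\psi bs-\frac1U\int\psi\gamma\chi I\Big\rangle\le C\varepsilon n.\tag{20}$$

*Step 2: proof of (ii).* Take $\psi=1/\gamma$ and put $H=Y/U\in[\gamma_-,\gamma_+]$. Then (20) reads
$$\Big\langle H\int_0^A\frac{bs}\gamma\Big\rangle\le\langle H\rangle+C\varepsilon n.$$
Fix $r\le a$. Since $J\to0$, we have $s(t,a)\ge e^{-M(a-r)}s(t-a+r,r)-o(1)$ as $t\to\infty$. Also $H\sigma\ge H-\gamma_+(1-\sigma)$ for $0\le\sigma\le1$. The lower limit of the averages of $H(t)s(t,a)$ is therefore at least
$$e^{-M(a-r)}\big[\langle H\rangle-\gamma_+(1-\bar x(r))\big]\ge\langle H\rangle\,e^{-M(a-r)}\big[1-\kappa(1-\bar x(r))\big].$$
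Maximize over $r$ and apply Fatou's lemma. This gives $\int_0^Abx_\kappa/\gamma\le1+C\varepsilon n$. Letting $\varepsilon\to0$ and then $h\to0$ proves (19).

*Step 3: proof of (i).* Take $\psi=1$ and put $y=I/J$. The density $\chi I/Y$ has mass $1$ and is at least $y$ on $[0,A]$. Hence (20) implies
$$\Big\langle\int_0^A\big(bs+(\gamma_+-\gamma)y\big)\Big\rangle\le\gamma_++C\varepsilon n.\tag{21}$$

Fix a nonnegative $g\in C^1_c(0,A)$. Since $\int(g^2)'=0$,
$$\varepsilon\frac d{dt}\int g^2\log I=\int g^2\Big(\frac{bs}y-\gamma-\varepsilon\mu\Big)+\varepsilon\int(g^2)'\log y.$$
For large $t$ we have $s\ge e^{-ML}/2$. Restricting (2) to $r\in[a-\varepsilon,a]$ then gives $y\ge ce^{-ML}$ on the support of $g$, for small $\varepsilon$. Thus $|\log y|\le y+C(1+M)$ there. Since $\int y=1$ and $\int g^2\log I$ is bounded above,
$$\Big\langle\int g^2\Big(\frac{bs}y-\gamma\Big)\Big\rangle\le C\varepsilon(1+M),\tag{22}$$
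where $C$ depends on $g$.

Add (21) and (22), and use
$$(\gamma_+-\gamma)y+\frac{g^2bs}{y}\ge2g\sqrt{(\gamma_+-\gamma)bs}.$$
With $m=\mathbb E\sqrt X$, Lemma 2 gives
$$\int_0^A\Big(b\bar x+2gm\sqrt{(\gamma_+-\gamma)b}-\gamma g^2\Big)\le\gamma_++o(1).$$

The functions $\bar x$ and $m$ are monotone with values in $[0,1]$. By Helly's theorem, they converge pointwise to some $\bar x_*$ and $m_*$ along a sequence $\varepsilon\to0$ realizing the upper limit in (19). Pass to this limit. Then let $g$ tend to $m_*\sqrt{(\gamma_+-\gamma)b}/\gamma$ in $L^2(0,A)$, and let $h\to0$. The result is
$$\int\frac b\gamma\Big[\frac\gamma{\gamma_+}\bar x_*+\Big(1-\frac\gamma{\gamma_+}\Big)m_*^2\Big]\le1.\tag{23}$$

For each $\varepsilon$ and $r\le a$, (3) gives $\bar x(a)\ge e^{-M(a-r)}\bar x(r)$ and
$$m(a)^2\ge e^{-M(a-r)}\bar x(r)^2\ge e^{-M(a-r)}\big[1-2(1-\bar x(r))\big].$$
Since $\gamma/\gamma_+\ge1/\kappa$, it follows that
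$$\frac\gamma{\gamma_+}\bar x+\Big(1-\frac\gamma{\gamma_+}\Big)m^2\ge x_{2-1/\kappa}.$$
Together with (23), this proves (19). $\square$

### 6.2 Extremal models

**Theorem 4. Optimality of the constants.** *For every $\kappa>1$ and $\omega>0$, there are models as in this section, with $\gamma_+/\gamma_-=\kappa$, such that, respectively:*

*(i) $\liminf_{\varepsilon\to0}G_\varepsilon(M)\ge2-1/\kappa-\omega$ for some fixed $M$;*

*(ii) $\liminf_{\varepsilon\to0}G_\varepsilon(2\gamma_+/\varepsilon)\ge\kappa-\omega$.*

*Proof.* The model has a large young group that recovers quickly, and a small, highly susceptible old group that recovers slowly. Take parameters $0<\rho'<\rho<\kappa$, $0<h<1/4$ and $\xi,\zeta,k>0$.

Let $L=2$ and $B=1$, with $\mu=k$ on $[0,1]$ and $\mu=0$ afterwards. Let $\gamma$ equal $\kappa$ on $[0,2-2h]$, equal $1$ on $[2-h,2]$, and be affine in between.

Define $\beta=b/P$ with $b=b_1+b_2+\zeta$. Here $b_1,b_2\ge0$ are Lipschitz, supported in $[0,1/2]$ and $[2-h,2]$ respectively, and
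$$\int b_1=\kappa-\rho,\qquad\int b_2=W:=\frac{(1+\xi)(\rho+\xi)}{\kappa+\xi}.$$
For $\zeta=0$ one has $F(1,\xi)=1$. Hence $F(1,0)>1$. By (18), $\varepsilon\lambda_0$ converges to a number $\xi_\zeta$, which tends to $\xi$ as $\zeta\to0$. Inequality (6) gives, for any capacities,
$$\liminf_{\varepsilon\to0}e^kQ_{\rm st}\ge\frac{W-\rho/\kappa}{W+2\zeta+e^{-k/2}}.\tag{24}$$

For the relay law, use the profile $x(a)=e^{-M(a-1)_+}$, which has $Q(x)\le e^{-k}$. We claim that, for suitable parameters,
$$\limsup_{\varepsilon\to0}R_\varepsilon(x,-\rho'/\varepsilon)<1.\tag{25}$$

In case (i), take $\rho=1$. By (18), the limit in (25) is at most
$$\frac{\kappa-1}{\kappa-\rho'}+\frac{We^{-M/2}+2\zeta}{1-\rho'}.$$
This is below $1$ for large $M$ and small $\zeta$, and we may then take $M_0=M$.

In case (ii), $M=2\kappa/\varepsilon$. If $a\le3/2$, the mean of $\gamma$ over any interval $[a,r]$ is at least $\kappa(1-4h)$. For small $h$, this gives
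$$v_{-\rho'/\varepsilon}(a)\le\frac{\varepsilon}{\kappa(1-4h)-\rho'}.$$
If $a\ge3/2$, then $v_{-\rho'/\varepsilon}(a)\le e^{\kappa/(2\varepsilon)}$ and $x(a)\le e^{-\kappa/\varepsilon}$, so these ages contribute $o(1)$. The left side of (25) is therefore at most
$$\frac{\kappa-\rho+2\zeta}{\kappa(1-4h)-\rho'},$$
which is below $1$ for small $h$ and $\zeta$. This proves the claim.

By (25) and (12), $\limsup e^kQ_{\rm fb}\le\xi_\zeta/(\xi_\zeta+\rho')$. Compare this with (24), choosing first $\rho'$ close to $\rho$, then $\zeta$ small and $k$ large. The resulting lower bound for $\liminf G_\varepsilon$ is arbitrarily close to
$$\frac{W-\rho/\kappa}{W}\cdot\frac{\xi+\rho}{\xi}=1+\frac{\rho\,(1-1/\kappa)}{1+\xi}.$$
Finally take $\xi$ small, with $\rho=1$ in case (i) and $\rho$ close to $\kappa$ in case (ii). $\square$

**Remark 3.** For the scaled models, Lipschitz continuity gives
$$v(a)\le\frac\varepsilon{\gamma(a)}+C\varepsilon^2,\qquad\int_0^a\frac{\beta(r)}{\beta(a)}e^{-\frac1\varepsilon\int_r^a\gamma}\,dr\ge\frac\varepsilon{\gamma(a)}\big(1-e^{-\gamma_-a/\varepsilon}\big)-C\varepsilon^2.$$
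Thus $\eta(a)\le e^{-\gamma_-a/\varepsilon}+C\varepsilon$ and $\tau=O(\varepsilon)$. Theorem 4(i) with large $\kappa$ then shows that the constant $2$ in Theorem 2 cannot be lowered.

### 6.3 Application to the linearizing law

Suppose that $\mu$ is bounded. Before scaling, the nonnegative law of [1, Section 5.3] is
$$\Theta=3\|\mu\|_\infty+2\|\gamma\|_\infty-2\mu-\gamma-\frac1J\int\delta I+\int bs+\beta(N-J).$$
It satisfies
$$\beta(N-J)\le\Theta\le3\|\mu\|_\infty+2\|\gamma\|_\infty+2N\|\beta\|_\infty.$$
Along a closed-loop trajectory, it follows that $s\le x^\circ:=\exp(-N\int_0^a\beta)$ for $t\ge L$. Since $Pv\le N$, we have $R(x^\circ)\le\int N\beta x^\circ<1$. The trajectory is therefore eradicating, by (7) and Lemma 1. By Lemma 2, its dose rate lies between $Q(x^\circ)$ and $B$.

After scaling, this law needs a capacity of order $1/\varepsilon$, and its dose rate tends to $B$: in the limit, everyone is vaccinated. At that capacity, the stationary profiles $1-f+fe^{-Ma}$ give $\limsup Q_{\rm st}\le B(1-1/F(1,0))$.

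The law of [1] can thus be improved, and Theorem 3(ii) limits the improvement. At a capacity of the same order, no choice of gains and no other feedback can asymptotically go below $Q_{\rm st}/\kappa$. When the recovery rate is constant, as in the example of [1], the best stationary schedule is asymptotically optimal among all these laws.

## 7 Conclusion and perspectives

The vaccine that feedback can save was bounded in terms of the capacity $M$. For a fixed model with transmission bounded below near birth, the saving grows like $\log M$, and a relay on total prevalence is asymptotically optimal. For short infections with positive Lipschitz coefficients, this growth requires an exponentially large capacity. Below that scale the sharp factor is $\gamma_+/\gamma_-$, and it drops to $2-\gamma_-/\gamma_+$ when vaccination is much slower than recovery.

These results concern convergence to zero in a deterministic model. They do not cover random extinction, or the convention that the disease is extinct below one individual. The extremal models of Theorem 4 are close to the epidemic threshold, and the best constants for a prescribed reproduction number are not determined here. The best coefficient of $M\tau$ in Theorem 2 and the case of general contact kernels also remain open.
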